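# Minimax Second-Order Regret for Nonstationary Online and Bandit Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of second-order stationary points of $T$ smooth nonconvex losses on $\mathbb R^d$ whose total variation is at most $W_T$. Write $B=1+W_T$. Roy, Balasubramanian, Ghadimi and Mohapatra obtained second-order regret $O(T^{2/3}B)$ using $T^{4/3}$ stochastic gradients, or more than $dT^{4/3}$ function values, in every round. We determine the minimax regret. With $m$ samples of derivatives per round it is
$$T^{1/3}B^{2/3}+\min\big\{d^{1/6}T^{2/3}(B/m)^{1/3},\ T^{5/7}(B/m)^{2/7}\big\},$$
up to the sixth root of a logarithm, and up to a constant in fixed or sufficiently high dimension. With four function values per round and $T\gtrsim dB$, it is $\min\{d^{1/2}T^{2/3}B^{1/3},\,d^{2/7}T^{5/7}B^{2/7}\}$ up to logarithmic factors. The upper bounds rest on a gradient estimator that smooths older observations over larger radii. The lower bounds hold for all randomized algorithms, even for strongly convex losses with bounded noise.

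## 1 Introduction

Consider losses
$$f_t(x)=\mathbf E_\xi[F_t(x,\xi)],\qquad x\in\mathbb R^d,\quad t=1,\dots,T.$$
In round $t$ a learner commits to a decision $x_t$ and then receives noisy information about $f_t$. This consists of derivatives in the *online* setting and of function values in the *bandit* setting. Minimizing a nonconvex loss is intractable in general, so the learner is charged for violating the local optimality conditions at $x_t$. Hazan, Singh and Zhang [11] introduced criteria of this kind for window averages of the losses.

Roy, Balasubramanian, Ghadimi and Mohapatra [18] considered the losses themselves, under the variation budget $W_T$ of Besbes, Gur and Zeevi [3]. Their second-order regret charges both the gradient norm and the negative curvature. They proved the bound $O(T^{2/3}(1+W_T))$ for online and bandit cubic-regularized Newton methods [18, Theorems 4.1 and 4.2]. This bound is sublinear only if $W_T=o(T^{1/3})$, and the number of samples in a single round exceeds the horizon. They left open both lower bounds and the reduction of the dimension dependence of the query count.

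Most later work concerns first-order criteria. Guan, Zhou and Liang [9] give upper and lower bounds for the sum of squared gradient norms with one oracle call per round. For the sum of the norms, the guarantee of stochastic gradient descent yields $T^{3/4}(1+W_T)^{1/4}$ and does not control curvature. Hallak [10] treats composite losses under a gradient-variation budget, and Robert and Bianchin [17] analyze direct search. The online Newton method of [13] is analyzed near a moving optimum.

For a fixed objective, stochastic cubic regularization needs about $\epsilon^{-7/2}$ samples [20]. Variance reduction improves this to about $\epsilon^{-3}$ when samples can be reused or stochastic Hessians are available [6, 22, 2]. One might therefore expect regret $T^{2/3}(1+W_T)^{1/3}$ from one sample per round. We show that this rate is attainable in fixed dimension, but not uniformly in the dimension, even when $W_T=1$.

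**Our Contributions:** Let $B=1+W_T$. Section 7 collects the rates in a table.

- **Online regret.** For every $d$ and every number $m$ of samples per round, we attain the rate displayed in the abstract (Theorem 4.1). At the sample size of [18], this lowers $T^{2/3}B$ to $T^{1/3}B^{2/3}$.
- **Bandit regret.** Four function values per round suffice for regret $\widetilde O(\min\{d^{1/2}T^{2/3}B^{1/3},\,d^{2/7}T^{5/7}B^{2/7}\})$ (Theorem 4.2).
- **Lower bounds.** Both results are optimal in $T$, $B$, $d$ and $m$ simultaneously, up to logarithmic factors (Theorem 5.1).

### 1.1 Motivating Application

Policy optimization with changing costs motivates the model in [18]. If a simulator is available, the learner can test a few policies with a common random seed while deploying another. The number of tests is limited by how quickly the costs change. Our results describe how much stationarity a given testing rate can guarantee in the worst case.

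## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the supremum over $\mathbb R^d$, and $\lambda_-(A)=\max\{0,-\lambda_{\min}(A)\}$. The following assumptions, taken from [18], are in force throughout.

**Assumption 2.1 (Oracle).** $F_t(\cdot,\xi)$ is twice continuously differentiable. Its value, gradient and Hessian are unbiased for those of $f_t$, and for all $x$,
$$\mathbf E\|\nabla F_t(x,\xi)-\nabla f_t(x)\|^2\le\sigma^2,\qquad \mathbf E\|\nabla^2F_t(x,\xi)-\nabla^2f_t(x)\|_F^4\le\varkappa^4 .$$

**Assumption 2.2 (Lipschitz Gradient).** $\nabla F_t(\cdot,\xi)$ is almost surely $L_G$-Lipschitz.

**Assumption 2.3 (Lipschitz Hessian).** $\nabla^2f_t$ is $L_H$-Lipschitz.

**Definition 2.1 (Uncertainty Set).** $\mathcal D_T$ consists of the sequences with $\sum_{t<T}\|f_{t+1}-f_t\|_\infty\le W_T$ and $f_1(0)-\inf f_1\le\Delta$.

**Definition 2.2 (Expected Second-Order Regret [18]).**
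$$\mathfrak R_{ENC}(T)=\sum_{t=1}^T\mathbf E\max\Big\{\|\nabla f_t(x_t)\|,\ \Big(\frac2{L_H}\lambda_-(\nabla^2f_t(x_t))\Big)^3\Big\}.$$

The numbers $\sigma,\varkappa,L_G,L_H,\Delta$ are fixed and positive. (The initial gap is hidden in the $O$-notation of [18].) The constants $c,C$, and those implicit in $\lesssim$, depend only on these five numbers.

The losses are fixed before play, and the learner knows $T$ and $W_T$. In round $t$ it chooses $x_t$ and $m$ *groups* of at most four query points each. Every group is evaluated with its own fresh sample $\xi$. The online oracle returns $F_t,\nabla F_t,\nabla^2F_t$ at the query points, and the bandit oracle returns only $F_t$. As in the second-order regret of [18], only $x_t$ is charged.

Put $B=1+W_T$ and $w=B/T$, and assume $w\le1$. Let $D=1$ in the online setting and $D=d$ in the bandit setting, and define
$$\epsilon_*=\min\Big\{\big(\sqrt d\,Dw/m\big)^{1/3},\ \big(Dw/m\big)^{2/7}\Big\}.\tag{1}$$

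The next lemma converts changes of value into changes of derivatives. Part (a) is a Landau–Kolmogorov inequality. Part (b) is a standard property of Gaussian smoothing [15], which was used against uniformly small perturbations in [12].

**Lemma 2.1.** *Let $g=f_t-f_{t'}$ and $\|g\|_\infty\le\delta$. For all $x$:*

*(a) $\|\nabla g(x)\|\le2L_H^{1/3}\delta^{2/3}$ and $\|\nabla^2g(x)\|\le5L_H^{2/3}\delta^{1/3}$.*

*(b) If $u\sim\mathcal N(0,I/d)$ and $R>0$, then $\|\mathbf E\nabla g(x+Ru)\|\le\sqrt d\,\delta/R$.*

**Proof.** Let $a$ be a unit vector. Taylor expansion of $g(x\pm ra)$ gives
$$|\langle\nabla g(x),a\rangle|\le\delta/r+L_Hr^2/3,\qquad|a^\top\nabla^2g(x)a|\le4\delta/r^2+2L_Hr/3 .$$
Taking $r=(\delta/L_H)^{1/3}$ proves (a). For (b), Stein's identity gives $\mathbf E\langle a,\nabla g(x+Ru)\rangle=(d/R)\,\mathbf E[g(x+Ru)\langle a,u\rangle]$, and $\mathbf E|\langle a,u\rangle|\le d^{-1/2}$. ∎

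## 3 Gradient Tracking under Nonstationarity

A long averaging window reduces noise but accumulates drift. By Lemma 2.1(b), drift matters less for a heavily smoothed gradient. The correction from one smoothing radius to a smaller one has low variance, so it can be estimated on a shorter window. We repeat this correction down to radius zero. The nested reference points follow Zhou, Xu and Gu [22], and the sample allocation follows multilevel Monte Carlo [7]. The new feature is that the smoothing radius grows with the window.

Fix an accuracy $\epsilon$ and a step radius $s$ with
$$\epsilon_*\le\epsilon\le1,\qquad\epsilon\le s\le\sqrt\epsilon,\qquad w\le s\epsilon.\tag{2}$$
Set
$$M=\max\{m,\lceil Ds/\epsilon^2\rceil\},\qquad n_0=\lceil M/m\rceil,\qquad n=5n_0,\qquad K=\lceil T/n\rceil .$$
Let $J\ge0$ be the least integer with $4^JM\ge D/\epsilon^2$, and let $N=4^J$. Then
$$nw\lesssim s\epsilon,\qquad nK\lesssim T,\qquad B\lesssim Ks\epsilon,\qquad N\le4/s,\qquad(N-1)n\lesssim\frac D{m\epsilon^2}.\tag{3}$$
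Indeed, (1) and (2) give $Dw/m\le\epsilon^3$, and $n\lesssim1+Ds/(m\epsilon^2)$. This proves the first bound. The next two follow from $w\ge1/T$ and $B\le wnK$. The last two are trivial for $J=0$. For $J\ge1$ they follow from $N<4D/(M\epsilon^2)$ and $n\le10M/m$.

Divide time into $K$ *epochs* of $n$ rounds, putting $F_t=F_T$ for $t>T$. The learner plays one point $z_b$ throughout epoch $b$. Let $\phi_b$ be the loss in the first round of that epoch, and let $\omega_b$ be the sum of $\|f_{t+1}-f_t\|_\infty$ over its rounds. Thus $\sum_b\omega_b\le W_T$. Unless indicated otherwise, sums over $b$ run from $N$ to $K$.

In the online setting let $\widehat\nabla(x)=\nabla F_t(x,\xi)$. In the bandit setting let
$$\widehat\nabla(x)=\frac{F_t(x+\nu\theta,\xi)-F_t(x,\xi)}{\nu}\,\theta,\qquad\nu=\epsilon^2d^{-3},$$
where $\theta$ is uniform on $\{\pm1\}^d$ and is shared within a group. In that case, for fixed vectors $a,a'$,
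$$\begin{gathered}\|\widehat\nabla(x)-\theta\theta^\top\nabla F_t(x,\xi)\|\le\tfrac12L_G\nu d^{3/2},\qquad\mathbf E\,\theta\theta^\top=I,\\ \mathbf E\|\theta\theta^\top a\|^2=d\|a\|^2,\qquad\mathbf E\langle a',\theta\theta^\top a\rangle^2\le3\|a\|^2\|a'\|^2 .\end{gathered}\tag{4}$$

> **Algorithm 1: Multiscale Gradient Tracker**
>
> Put $R_0=0$, $R_j=3^{j-J}$ for $1\le j\le J$, and $M_j=\lceil2^{j-J}M\rceil$ for $0\le j\le J$.
>
> 1. For $b\ge N$, the level-$j$ *window* $I_j(b)$ consists of the $4^j$ consecutive epochs ending with epoch $4^j\lfloor b/4^j\rfloor$. Its *anchor* $a_j=a_j(b)$ is the point played in its first epoch.
> 2. In each epoch of this window, collect $M_j$ samples of
> $$\widehat\nabla(a_j+R_ju)-\widehat\nabla(a_{j+1}+R_{j+1}u),$$
> omitting the second term if $j=J$. Each sample uses one group and a fresh $u\sim\mathcal N(0,I/d)$.
> 3. At the end of epoch $b\ge N$, output $g_b$, the sum over $j$ of the sample averages from the windows $I_j(b)$.

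The algorithm is causal. The window $I_j(b)$ determines $I_{j+1}(b)$, which starts no later, so both anchors are known when $I_j(b)$ begins.

Distinct windows of one level are disjoint. Also $M\ge J+1$, because $M\ge1/s>4^{J-1}$ when $J\ge1$. Hence an epoch needs at most $\sum_jM_j\le3M$ groups. We place them in its first $3n_0$ rounds.

**Theorem 3.1.** *Assume (2). Let $z_1,\dots,z_K$ be bounded, with each $z_b$ determined before epoch $b$. Put*
$$e_b=\|g_b-\nabla\phi_b(z_b)\|,\qquad P=\sum_{b=1}^{K-1}\mathbf E\|z_{b+1}-z_b\|,\qquad S=\sum_b\mathbf E\|\nabla\phi_b(z_b)\| .$$
*Then*
$$\sum_b\mathbf Ee_b\lesssim K\epsilon+\frac\epsilon sP+\epsilon S .$$
*In the online setting the term $\epsilon S$ can be omitted.*

**Proof.** In the bandit setting, replace $\widehat\nabla$ by $\theta\theta^\top\nabla F_t$ in the analysis. By (4), this changes $g_b$ by at most $(J+1)L_G\epsilon^2\lesssim\epsilon$.

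With all indices restricted to be positive, define
$$\delta_j(b)=\sum_{b-2\cdot4^j<i\le b}\omega_i,\qquad\pi_j(b)=\sum_{b-2\cdot4^j<i<b}\|z_{i+1}-z_i\| .$$
These satisfy
$$\sum_b\delta_j(b)\le2\cdot4^jW_T,\qquad\sum_b\mathbf E\pi_j(b)\le2\cdot4^jP.\tag{5}$$

Fix $b$. Put $\Gamma_jf=\mathbf E_u\nabla f(a_j+R_ju)$ and $\Gamma_{J+1}=0$. Given the history before $I_j(b)$, the level-$j$ samples in that window are independent. A sample taken in round $t$ has mean $(\Gamma_j-\Gamma_{j+1})f_t$. Since $a_0=z_b$,
$$\sum_{j=0}^J(\Gamma_j-\Gamma_{j+1})\phi_b=\nabla\phi_b(z_b).$$
The error therefore splits into drift, caused by $f_t\ne\phi_b$, and noise, the deviation of the averages from their conditional means.

*Drift.* The operator $\Gamma_j$ occurs only for rounds $t$ in $I_j(b)$ or $I_{j-1}(b)$. In these rounds $\|f_t-\phi_b\|_\infty\le\delta_j(b)$. By Lemma 2.1, the drift is at most a constant times
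$$\delta_0(b)^{2/3}+\sum_{j=1}^J\min\{\sqrt d\,\delta_j(b)/R_j,\ \delta_j(b)^{2/3}\}.$$
Sum over $b$ using (5) and Jensen's inequality. The first term contributes $\lesssim K(W_T/K)^{2/3}\lesssim K\epsilon$, by (3) and $s\le\sqrt\epsilon$.

The other terms occur only if $J\ge1$. Both $4^j/R_j$ and $4^{2j/3}$ grow geometrically in $j$, so these terms contribute
$$\lesssim K\min\{\sqrt d\,NW_T/K,\ (NW_T/K)^{2/3}\}.$$
By (3), $NW_T/K\le Nnw\lesssim Dw/(m\epsilon^2)$. Since $\epsilon\ge\epsilon_*$, the minimum is $\lesssim\epsilon$.

*Noise below the top level.* A level-$j$ window has $4^jM_j\ge8^{j-J}D/\epsilon^2$ samples. For $j<J$, each has conditional second moment at most $DL_G^2(\|a_j-a_{j+1}\|^2+R_{j+1}^2)$. The expected norm of the noise at this level is thus
$$\lesssim\epsilon\,8^{(J-j)/2}\big(3^{j-J}+\mathbf E\pi_{j+1}(b)\big).$$
Because $\sqrt8<3$ and $\sqrt8<4$, summing over $b$ and $j$ gives $\lesssim\epsilon(K+NP)$.

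*Noise at the top level.* In the online setting, a sample has conditional variance at most $\sigma^2+L_G^2$. The total contribution is $\lesssim K\epsilon$.

In the bandit setting, its conditional second moment is $\lesssim d(1+\|\nabla f_t(a_J)\|^2)$. Lemma 2.1(a) gives, for every round $t$ in the window,
$$\|\nabla f_t(a_J)\|\lesssim\|\nabla\phi_b(z_b)\|+\pi_J(b)+1+\delta_J(b).$$
The contribution is therefore $\lesssim\epsilon(K+S+NP+NW_T)$. Finally, $N\le4/s$ and $NW_T\lesssim K\epsilon$ by (3). ∎

## 4 Nonstationary Second-Order Regret Bounds

Both methods combine the tracker with two known steps: a trust-region step of fixed radius, as in [19], and a negative-curvature step with a random sign, as in [1, 2].

> **Algorithm 2: Trust-Region Method with Gradient Tracking**
>
> Set $z_1=\dots=z_N=0$. Play $z_b$ in epoch $b$, and run Algorithm 1 throughout. For each $b\ge N$:
>
> 1. In the last $2n_0$ rounds of the epoch, compute a symmetric matrix $H_b$, a unit vector $v_b$ and a length $\ell_b\ge0$, as specified below.
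> 2. Choose $h_b\in\operatorname{argmin}_{\|h\|\le s}\{\langle g_b,h\rangle+\frac12h^\top H_bh\}$, and put $y_b=z_b+h_b$.
> 3. Draw a uniform sign $\zeta_b$, and put $z_{b+1}=y_b+\zeta_b\ell_bv_b$.

In both versions $\ell_b\le L_G/L_H$. The iterates are therefore bounded, and the expectations below are finite.

### 4.1 Online Trust-Region Method

Let $H_b$ be the average of $M$ stochastic Hessians at $z_b$. Let $v_b$ be a unit eigenvector for its least eigenvalue, and put $\ell_b=\lambda_-(H_b)/L_H$.

**Theorem 4.1.** *Take $\epsilon=\max\{w^{2/3},\epsilon_*\}$ and $s=\sqrt\epsilon$. For all $d,m\ge1$ and all sequences in $\mathcal D_T$, the online version of Algorithm 2 satisfies*
$$\mathfrak R_{ENC}(T)\lesssim T^{1/3}B^{2/3}+\min\big\{d^{1/6}T^{2/3}(B/m)^{1/3},\ T^{5/7}(B/m)^{2/7}\big\}.$$

We first prove a lemma that applies in both settings.

**Lemma 4.1.** *Assume (2). The first $N$ epochs contribute $\lesssim T\epsilon$ to the regret. Moreover, put $e_b'=\|H_b-\nabla^2\phi_b(z_b)\|$. Let $U_b\ge0$ be determined before $\zeta_b$ is drawn, and suppose that*
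$$v_b^\top\nabla^2\phi_b(z_b)v_b\le-L_H\ell_b+U_b\quad\text{whenever }\ell_b>0.\tag{6}$$
*Then*
$$\sum_b\mathbf E\big[s\|\nabla\phi_b(y_b)\|+\ell_b^3\big]\lesssim B+Ks^3+\sum_b\mathbf E\big[se_b+s^2e_b'+U_b^3\big].\tag{7}$$

**Proof.** Smoothness gives $\|\nabla f_t(0)\|^2\le2L_G(\Delta+2W_T)$, and $\lambda_-(\nabla^2f_t)\le L_G$. So the first $N$ epochs cost $\lesssim NnB=TNnw\lesssim T\epsilon$, by (3).

Fix $b\ge N$ and drop the index. By the trust-region optimality conditions [5], there is $\lambda\ge0$ with
$$g+Hh=-\lambda h,\qquad H+\lambda I\succeq0,\qquad\lambda(s-\|h\|)=0 .$$
These imply $\langle g,h\rangle+\frac12h^\top Hh\le-\lambda s^2/2$. Taylor's theorem now gives
$$\begin{aligned}\phi(y)&\le\phi(z)-\lambda s^2/2+se+s^2e'/2+L_Hs^3/6,\\ \|\nabla\phi(y)\|&\le\lambda s+e+se'+L_Hs^2/2 .\end{aligned}$$
Eliminating $\lambda$,
$$\tfrac s2\|\nabla\phi(y)\|\le\phi(z)-\phi(y)+C(se+s^2e'+s^3).$$

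In the second step, the random sign cancels the linear term. By (6) and Young's inequality,
$$\mathbf E_\zeta\phi(y+\zeta\ell v)-\phi(y)\le\tfrac{\ell^2}2(-L_H\ell+U+L_Hs)+\tfrac{L_H}6\ell^3\le-\tfrac{L_H}6\ell^3+C(U^3+s^3).$$
Add the last two displays and sum over $b$. The function values contribute
$$\phi_N(0)-\phi_K(z_{K+1})+\sum_{b=N}^{K-1}(\phi_{b+1}-\phi_b)(z_{b+1})\le\Delta+2W_T .$$
This proves (7). ∎

**Proof of Theorem 4.1.** Condition (2) holds, and $B\lesssim Ks^3$ by (3). Condition (6) holds with $U_b=e_b'$.

By Assumption 2.1, the average of $M$ independent centered Hessian samples has fourth Frobenius moment at most $3\varkappa^4/M^2$. Lemma 2.1(a) and $M\ge s^{-2}$ then give $\mathbf E(e_b')^3\lesssim s^3+\omega_b$. Hence
$$\sum_b\mathbf E\big[s^2e_b'+(e_b')^3\big]\lesssim Ks^3 .$$
Since $P\le Ks+\sum_b\mathbf E\ell_b$, Theorem 3.1 gives
$$s\sum_b\mathbf Ee_b\lesssim Ks^3+s^2\sum_b\mathbf E\ell_b .$$
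Insert these bounds in (7), and absorb $s^2\ell_b$ into $\ell_b^3$ by Young's inequality. We obtain
$$\sum_b\mathbf E\|\nabla\phi_b(y_b)\|\lesssim Ks^2,\qquad\sum_b\mathbf E\ell_b^3\lesssim Ks^3 .$$

Put $r_b=s+\ell_b+e_b'+(\omega_b+\omega_{b+1})^{1/3}$. Then $\sum_b\mathbf Er_b^3\lesssim Ks^3$, and Hölder's inequality gives $\sum_b\mathbf Er_b^2\lesssim Ks^2$.

If $\ell_b>0$, then $H_bv_b=-L_H\ell_bv_b$, so $\|\nabla^2\phi_b(y_b)v_b\|\lesssim r_b$. For every round $t$ of epoch $b+1$, Taylor's theorem and Lemma 2.1(a) therefore give
$$\|\nabla f_t(z_{b+1})\|\le\|\nabla\phi_b(y_b)\|+Cr_b^2,\qquad\lambda_-(\nabla^2f_t(z_{b+1}))\lesssim r_b .$$
The epochs after the $N$th thus cost $\lesssim nKs^2\lesssim T\epsilon$. Lemma 4.1 covers the others. ∎

**Remark 1.** Theorem 4.1 does not need shared samples. A difference $\widehat\nabla(p)-\widehat\nabla(p')$ can be replaced by $\nabla^2F_t(p'',\xi)(p-p')$, with $p''$ uniform on the segment $[p',p]$. The mean and the second-moment bound are unchanged.

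For the dimension-free rate $\epsilon=\max\{w^{2/3},(w/m)^{2/7}\}$, one may instead take $M=\max\{m,\lceil\epsilon^{-2}\rceil\}$. Then (3) still holds, $J=0$, and every query is made at $x_t$.

The same use of Lemma 2.1 sharpens the guarantee for the algorithms of [18], which do not use $W_T$.

**Proposition 4.1.** *Let $x_1=0$ and $x_{t+1}=x_t+h_t$, where $h_t$ minimizes $\langle g_t,h\rangle+\frac12h^\top H_th+\frac{L_H}6\|h\|^3$. Put $e_t=\|g_t-\nabla f_t(x_t)\|$ and $e_t'=\|H_t-\nabla^2f_t(x_t)\|$. If $\mathbf E[e_t^{3/2}+(e_t')^3]\lesssim1/T$ for all $t$, then $\mathfrak R_{ENC}(T)\lesssim T^{1/3}B^{2/3}$.*

**Proof.** With $\lambda=L_H\|h_t\|/2$, we have $g_t+H_th_t=-\lambda h_t$ and $H_t+\lambda I\succeq0$ [14]. As above,
$$\tfrac{L_H}{12}\|h_t\|^3\le f_t(x_t)-f_t(x_{t+1})+e_t\|h_t\|+\tfrac12e_t'\|h_t\|^2 .$$
Put $r_t=\|h_t\|+e_t^{1/2}+e_t'+\|f_{t+1}-f_t\|_\infty^{1/3}$. Young's inequality and summation give $\sum_t\mathbf Er_t^3\lesssim B$.

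The optimality conditions and Lemma 2.1(a) give $\|\nabla f_{t+1}(x_{t+1})\|\lesssim r_t^2$ and $\lambda_-(\nabla^2f_{t+1}(x_{t+1}))\lesssim r_t$. The first round costs $O(1)$. By Hölder's inequality the regret is $\lesssim T^{1/3}B^{2/3}+B$, and $B\le T$. ∎

The batch sizes in [18] are chosen to give exactly these moment bounds. Their bandit estimate also uses Lipschitz continuity of $F_t$.

### 4.2 Bandit Trust-Region Method

Here we set $H_b=0$ and never estimate a full Hessian. We search for negative curvature with Oja's iteration [16], which was used for this purpose in [1]; see [21] for function-value versions. Our analysis allows the matrix to change during the search.

> **Algorithm 3: Bandit Curvature Search at $z=z_b$**
>
> Put $\tau=\epsilon^{-1/3}$, $\gamma=100\log(ed)/\tau$, $\eta=\tau/n_0$ and $\mu=\epsilon/d$. Draw $q_1\sim\mathcal N(0,I)$.
>
> 1. For $i=1,\dots,n_0$, use one round as follows. Put $\bar q_i=q_i/\|q_i\|$, or any unit vector if $q_i=0$. Let $Z_i$ be the average of $m$ samples of $[\widehat\nabla(z)-\widehat\nabla(z+\mu\bar q_i)]/\mu$. Set $q_{i+1}=q_i+\eta\|q_i\|Z_i$.
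> 2. Choose $v_b$ uniformly from $\bar q_1,\dots,\bar q_{n_0}$.
> 3. In the next $n_0$ rounds, form the average $\hat\lambda$ of $M$ samples of
> $$\mu^{-2}\big[2F_t(z,\xi)-F_t(z+\mu v_b,\xi)-F_t(z-\mu v_b,\xi)\big].$$
> 4. Put $\ell_b=\gamma/(4L_H)$ if $\hat\lambda\ge3\gamma/8$, and $\ell_b=0$ otherwise.

**Theorem 4.2.** *Let $1\le m\le d$ and $T\ge CdB/m$, with $C$ sufficiently large. Take $\epsilon=s=\epsilon_*$. The bandit version of Algorithm 2 uses at most $4m$ function values per round, and for all sequences in $\mathcal D_T$,*
$$\mathfrak R_{ENC}(T)\lesssim\log^3(ed)\,\min\big\{d^{1/2}T^{2/3}(B/m)^{1/3},\ d^{2/7}T^{5/7}(B/m)^{2/7}\big\}.$$

The condition on $T$ lets us assume that $\epsilon$ is below any prescribed constant. Condition (2) holds because $w\le dw/m\le\epsilon^3$.

Put $\kappa_b=5L_H^{2/3}\omega_b^{1/3}$. By Lemma 2.1(a), this bounds the change of the Hessian at any point during epoch $b$. Call the epoch *calm* if $\tau\kappa_b\le1/3$.

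**Lemma 4.2.** *In the setting of Theorem 4.2, condition on the history before the search in a calm epoch. Let $A=-\nabla^2\phi_b(z_b)$, and suppose that $\lambda=\lambda_{\max}(A)\ge\gamma$. Then $\Pr(v_b^\top Av_b\ge\gamma/2)\ge1/4$.*

**Proof.** Let $A_i=-\nabla^2f_t(z_b)$, where $t$ is the round of iteration $i$. Under the conditioning these matrices are deterministic, and $\|A_i-A\|\le\kappa_b$. By (4) and Assumptions 2.2 and 2.3,
$$Z_i=A_i\bar q_i+\beta_i+\Xi_i .$$
Here $\beta_i$ is predictable with $\|\beta_i\|\lesssim\epsilon/\sqrt d$. The $\Xi_i$ are martingale differences, and conditionally on the past,
$$\mathbf E\|\Xi_i\|^2\lesssim d/m,\qquad\mathbf E\langle a,\Xi_i\rangle^2\lesssim\|a\|^2/m\quad\text{for fixed }a .$$
Since $n_0\ge d/(m\epsilon)\ge1/\epsilon$, we have
$$\eta\le\epsilon^{2/3},\qquad\eta^2n_0\le\eta^2n_0d/m\le\epsilon^{1/3}.\tag{8}$$

*The iterates grow.* Put $\varrho=1+\eta\lambda$, $Q=(I+\eta A)/\varrho$ and $Q_i=(I+\eta A_i)/\varrho$. Since $\eta L_G\le1$, every power of $Q$ has norm one. Let $\Pi_i=Q_{n_0}\cdots Q_i$, with $\Pi_{n_0+1}=I$. This product differs from the corresponding power of $Q$ by at most $(1+\eta\kappa_b)^{n_0}-1\le e^{1/3}-1<1/2$. Hence $1/2\le\|\Pi_i\|\le3/2$.

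The rescaled iterates $\tilde q_i=q_i/\varrho^{i-1}$ satisfy
$$\tilde q_{i+1}=Q_i\tilde q_i+(\eta/\varrho)\|\tilde q_i\|(\beta_i+\Xi_i).$$
Consequently
$$\mathbf E\|\tilde q_{i+1}\|^2\le\big[(1+\eta\kappa_b+C\eta\epsilon)^2+C\eta^2d/m\big]\mathbf E\|\tilde q_i\|^2 ,$$
and (8) gives $\mathbf E\|\tilde q_i\|^2\lesssim d$ for all $i$.

Choose a deterministic unit vector $a$ with $\|\Pi_1^\top a\|\ge1/2$. Unrolling the recursion gives
$$\langle a,\tilde q_{n_0+1}\rangle=\langle\Pi_1^\top a,q_1\rangle+\frac\eta\varrho\sum_i\|\tilde q_i\|\langle\Pi_{i+1}^\top a,\beta_i+\Xi_i\rangle .$$
The first term is a centered Gaussian with variance at least $1/4$. Its absolute value is at least $1/8$ with probability at least $0.8$. By orthogonality of martingale differences, the second term has expected absolute value $\lesssim\tau\epsilon+(\eta^2n_0d/m)^{1/2}\lesssim\epsilon^{1/6}$. For small $\epsilon$, it follows that $\|\tilde q_{n_0+1}\|\ge1/16$ with probability at least $3/4$.

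*Growth forces large Rayleigh quotients.* When the iterates are nonzero,
$$\log\frac{\|q_{i+1}\|}{\|q_i\|}\le\eta\langle\bar q_i,Z_i\rangle+\tfrac12\eta^2\|Z_i\|^2 .$$
Summing gives
$$\log\frac{\|q_{n_0+1}\|}{\|q_1\|}\le\eta\sum_i\bar q_i^\top A\bar q_i+X,$$
where
$$X=\tau\kappa_b+C\tau\epsilon+\eta\Big|\sum_i\langle\bar q_i,\Xi_i\rangle\Big|+\frac{\eta^2}2\sum_i\|Z_i\|^2 .$$
By (8), $\mathbf EX\le1/3+C\epsilon^{1/6}\le1$, and $n_0\log\varrho\ge\tau\lambda-1$.

By Markov's inequality, the events $\|\tilde q_{n_0+1}\|\ge1/16$, $\|q_1\|\le4\sqrt d$ and $X\le16$ hold together with probability at least $5/8$. On their intersection,
$$\frac1{n_0}\sum_i(\lambda-\bar q_i^\top A\bar q_i)\le\frac{17+\log(64\sqrt d)}\tau\le\frac\gamma4 .$$
The summands are nonnegative, so at least half of them are at most $\gamma/2$. The uniform choice of $v_b$ completes the proof. ∎

**Proof of Theorem 4.2.** Keep the notation $A=-\nabla^2\phi_b(z_b)$. The samples defining $\hat\lambda$ lie in $[-L_G,L_G]$. Their conditional means are within $\kappa_b+L_H\mu/3$ of $v_b^\top Av_b$. Since $M\gamma^2\ge\epsilon^{-1/3}$ and $\epsilon$ is small, Hoeffding's inequality shows that
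$$|\hat\lambda-v_b^\top Av_b|\le\kappa_b+\gamma/16\tag{9}$$
with conditional probability at least $1-\epsilon^2$.

On this event, (6) holds with $U_b=\kappa_b$. Otherwise it holds with $U_b=2L_G$, because $\ell_b>0$ forces $\gamma/4\le L_G$. Thus $\mathbf EU_b^3\lesssim\omega_b+\epsilon^2$.

Put $Y=\sum_b\mathbf E\ell_b^3$. We have $e_b'\le L_G$, $B\lesssim K\epsilon^2$ and $\|\nabla\phi_b(z_b)\|\le\|\nabla\phi_b(y_b)\|+L_G\epsilon$. So (7) and Theorem 3.1 give
$$\epsilon S+Y\lesssim K\epsilon^2+\epsilon\sum_b\mathbf E\ell_b+\epsilon^2S .$$
A nonzero $\ell_b$ satisfies $\ell_b\gtrsim\epsilon^{1/3}$, so $\epsilon\ell_b\lesssim\epsilon^{1/3}\ell_b^3$. For small $\epsilon$ the last two terms can be absorbed on the left. Therefore
$$S\lesssim K\epsilon,\qquad\sum_b\Pr(\ell_b>0)\lesssim Y/\epsilon\lesssim K\epsilon.\tag{10}$$

By Lemma 2.1(a), the gradient norms in epochs $b\ge N$ contribute $\lesssim n(S+K^{1/3}W_T^{2/3})\lesssim T\epsilon$.

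It remains to bound the curvature terms. An epoch that is not calm has $\omega_b\gtrsim\epsilon$, so there are $\lesssim W_T/\epsilon\lesssim K\epsilon$ such epochs. In a calm epoch $\kappa_b\le\gamma/300$. If in addition $\lambda_{\max}(A)\ge\gamma$, then Lemma 4.2 and (9) show that $\ell_b>0$ with conditional probability at least $1/5$. By (10), the expected number of these epochs is also $\lesssim K\epsilon$.

Each epoch of either kind costs $O(n)$ in curvature. In all other epochs $b\ge N$, we have $\lambda_-(\nabla^2f_t(z_b))\le2\gamma$ in every round. Adding the initial epochs, the regret is $\lesssim T\epsilon+T\gamma^3\lesssim T\epsilon\log^3(ed)$. ∎

## 5 Nonstationary Regret Lower Bounds

Put $\Lambda=\log(4mT)$ and $d_*=d/\min\{d,\Lambda\}$.

**Theorem 5.1.** *Let $d,m\ge1$ and $1\le W_T\le T-1$. For every randomized algorithm, in either setting, there is an instance in $\mathcal D_T$ satisfying Assumptions 2.1–2.3 for which*
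$$\mathfrak R_{ENC}(T)\ge\sum_t\mathbf E\|\nabla f_t(x_t)\|\gtrsim Tw^{2/3}+T\min\Big\{1,\ \big(\sqrt{d_*}\,Dw/m\big)^{1/3},\ (Dw/m)^{2/7}\Big\}.$$
*Its losses are strongly convex and its gradient noise is bounded.*

As in [3], we split time into blocks with independent unknown parameters. In block $j$ the learner must estimate a linear term $\epsilon\langle v_j,x\rangle$. Switching on this term over a ball of constant radius would cost variation of order $\epsilon$. We instead include it from the first round, except on a thin slab around $v_j^\perp$. A learner that does not know $v_j$ is unlikely to query outside the slab, so it learns nothing in advance. The adversary pays only for filling in the slab.

The use of random directions together with a bounded change of variables follows [4]. The construction parameters below are unrelated to those of Sections 3 and 4.

Let $p$ be the density $\prod_{l=1}^d\sqrt d\cos^2(\pi\sqrt d\,v_l/2)$ on $[-d^{-1/2},d^{-1/2}]^d$. Extended by zero, it is continuously differentiable. If $v\sim p$, then $\|v\|\le1$, and the score $\nabla\log p(v)$ has mean zero and covariance $\pi^2dI$. Hoeffding's lemma gives
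$$\mathbf Ee^{\langle v,y\rangle}\le e^{\|y\|^2/(2d)}.\tag{11}$$

**Lemma 5.1.** *Let $d\ge\Lambda$ and $k=\lceil d/\Lambda\rceil$. Draw at most $T$ independent vectors $v_i\sim p$. With probability at least $1-e^{-12}$,*
$$\sum_{i\in\mathcal I}\langle v_i,y\rangle^2\le256\|y\|^2\quad\text{for all }y\text{ and all }|\mathcal I|\le k.\tag{12}$$

**Proof.** Fix a unit vector $y$. Applying (11) to $ty$ and averaging over $t\sim\mathcal N(0,d/2)$ gives $\mathbf Ee^{d\langle v,y\rangle^2/4}\le\sqrt2$. For fixed $\mathcal I$, the sum therefore exceeds $64$ with probability at most $2^{k/2}e^{-16d}$.

There are at most $T^k$ nonempty sets $\mathcal I$, and $(2T)^k\le e^{2d}$. The unit sphere has a $1/2$-net of size at most $5^d\le e^{2d}$. By a union bound, with probability at least $1-e^{-12d}$, every map $y\mapsto(\langle v_i,y\rangle)_{i\in\mathcal I}$ is bounded by $8$ on the net. Its operator norm is then at most $16$. ∎

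The next lemma is an adaptive form of the van Trees inequality [8].

**Lemma 5.2.** *Let $v,\xi_1,\dots,\xi_k$ be independent with density $p$. A learner observes $O_i=U_i^\top(\alpha v+\xi_i)$ in turn, where $U_i\in\mathbb R^{d\times q}$ has orthonormal columns and may depend on earlier observations. If $kq\alpha^2\le d$, then every estimator satisfies $\mathbf E\|\hat v-v\|^2\ge1/(2\pi^2)$.*

**Proof.** Condition on the learner's internal randomness. The density $p_U$ of $U^\top\xi$ is continuously differentiable. Differentiating the marginal integral gives
$$\nabla\log p_U(U^\top\xi)=\mathbf E[U^\top\nabla\log p(\xi)\mid U^\top\xi].$$
This vector has mean zero and second moment at most $\pi^2dq$.

The joint density of $v$ and the observations is $p(v)\prod_ip_{U_i}(O_i-\alpha U_i^\top v)$. It is continuously differentiable and compactly supported in $v$. Its logarithmic gradient in $v$ is
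$$\Sigma=\nabla\log p(v)-\alpha\sum_iU_i\nabla\log p_{U_i}(U_i^\top\xi_i).$$
The summands are martingale differences given $v$. Hence $\mathbf E\|\Sigma\|^2\le\pi^2d^2+\pi^2dkq\alpha^2\le2\pi^2d^2$. Integration by parts in $v$ gives $\mathbf E\langle\hat v-v,\Sigma\rangle=d$. The claim follows from the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 5.1.**

*Step 1: the instances.* We use one parameter choice for each term of the bound. We first fix a large constant $C_0\ge1$, then a small constant $\sigma_0$, then a small constant $c\le1$.

- **Choice I.** Put $\epsilon=c\min\{1,(\sqrt{d_*}Dw/m)^{1/3},(Dw/m)^{2/7}\}$ and
$$R=C_0,\qquad r=R\min\big\{1,\max\{\sqrt\epsilon,17\sqrt{\Lambda/d}\}\big\},\qquad n=\Big\lceil\frac{\sigma_0^2D}{4m\epsilon^2}\Big\rceil .$$
- **Choice II.** Put $\epsilon=cw^{2/3}$, $R=r=C_0\sqrt\epsilon$ and $n=1$, and replace $\sigma_0$ by $0$.

In both cases $C_0\sqrt\epsilon\le r\le R$. It suffices to prove the lower bound $T\epsilon/100$ for each.

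Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Define
$$\rho(x)=\chi(\|x\|^2/R^2)\,x,\qquad\psi(a)=a\,\big(1-\chi(a^2/4)\big).$$
Then $\|\rho(x)\|\le R$, and $\rho(x)=x$ for $\|x\|\le R/2$. For $l=1,2,3$, the $l$th derivative of $\rho$ has operator norm $\lesssim R^{1-l}$. The function $\psi$ vanishes on $[-1,1]$, has bounded derivatives, and satisfies $|\psi(a)-a|\le2$.

Split time into $\lceil T/n\rceil$ blocks of $n$ rounds, the last possibly shorter. Draw an independent $v_j\sim p$ for each block. In block $j$, with $\xi\sim p$, use
$$\begin{aligned}G_j(y)&=\epsilon\langle v_j,y\rangle+\epsilon r\sum_{i\ne j}\psi(\langle v_i,y\rangle/r),\\ F_t(x,\xi)&=\tfrac{L_G}4\|x\|^2+G_j(\rho(x))+\sigma_0\langle\xi,\rho(x)\rangle .\end{aligned}\tag{13}$$

If $r=R$, all the $\psi$-terms vanish on the range of $\rho$, and we let $\mathcal G$ be the sure event. If $r<R$, then $r\ge17R\sqrt{\Lambda/d}$ and $d\ge\Lambda$, and we let $\mathcal G$ be the event (12).

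*Step 2: the instance is admissible on $\mathcal G$.* For $\|y\|\le R$, let $\mathcal I=\{i:|\langle v_i,y\rangle|>r\}$. Only these indices contribute to the derivatives of the $\psi$-terms. If $r=R$, this set is empty. Otherwise it has fewer than $k=\lceil d/\Lambda\rceil$ elements, since $kr^2\ge289R^2$ would contradict (12).

For a unit vector $a$, (12) and the Cauchy–Schwarz inequality give
$$|\langle\nabla G_j(y),a\rangle|\lesssim\epsilon+\frac\epsilon r\sum_{i\in\mathcal I}|\langle v_i,y\rangle\langle v_i,a\rangle|\lesssim\frac{\epsilon R}r .$$
For $l=2,3$,
$$|\nabla^lG_j(y)[a,\dots,a]|\lesssim\epsilon r^{1-l}\sum_{i\in\mathcal I}\langle v_i,a\rangle^2\lesssim\epsilon r^{1-l}.$$
By the chain rule and $r\le R$,
$$\|\nabla^2(G_j\circ\rho)\|\lesssim\epsilon/r\le1/C_0,\qquad\|\nabla^3(G_j\circ\rho)\|\lesssim\epsilon/r^2\le1/C_0^2 ,$$
with absolute implied constants. For large $C_0$ these norms are at most $L_G/4$ and $L_H$. Thus $f_t$ is $L_G/4$-strongly convex and satisfies Assumption 2.3.

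For the noise, note that $\|\nabla\langle\xi,\rho(x)\rangle\|\lesssim1$ and
$$\nabla^2\langle\xi,\rho(x)\rangle=\frac{2\chi'}{R^2}\big(\xi x^\top+x\xi^\top+\langle\xi,x\rangle I\big)+\frac{4\chi''}{R^4}\langle\xi,x\rangle xx^\top .$$
This matrix vanishes for $\|x\|\ge R$ and has operator norm $\lesssim1/R$. Its fourth Frobenius moment is $\lesssim R^{-4}$, because $\mathbf E\langle\xi,x\rangle^4\le3\|x\|^4/d^2$. So Assumptions 2.1 and 2.2 hold in Choice I for small $\sigma_0$. Choice II has no noise.

On $\|x\|\le r/2$, the loss in block $j$ equals $\frac{L_G}4\|x\|^2+\epsilon\langle v_j,x\rangle$. For large $C_0$, the point $-2\epsilon v_j/L_G$ lies inside this ball, so it is the global minimizer. The initial gap is at most $\epsilon^2/L_G$, which is at most $\Delta$ for small $c$.

The difference $G_{j+1}-G_j$ involves only $v_j$ and $v_{j+1}$, and it is bounded by $4\epsilon r$. The total variation is therefore at most $4T\epsilon r/n$. In Choice I this is
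$$\lesssim\frac{Tm}D\max\{\epsilon^{7/2},\ \epsilon^3d_*^{-1/2}\}\le c^3Tw .$$
In Choice II it is $4C_0c^{3/2}Tw$. Since $Tw\le2W_T$, both are at most $W_T$ for small $c$.

*Step 3: future directions stay hidden.* Define an auxiliary game by restricting the sum in (13) to $i<j$. Run the same algorithm in both games, with the same vectors, noise and internal randomness.

In the auxiliary game, any query $x$ made before block $i$ is independent of $v_i$. If $r<R$, (11) gives
$$\Pr\big(|\langle v_i,\rho(x)\rangle|>r\big)\le2e^{-dr^2/(2R^2)}\le2e^{-144\Lambda}.$$
There are at most $4mT^2$ such pairs of a query and an index. With probability at least $1-10^{-4}$, none of these events occurs. In that case the omitted terms and their derivatives vanish at every query. By induction over rounds, the two games then have the same answers and decisions. If $r=R$, the games are identical.

Let $\mathcal H$ be the event that $\mathcal G$ holds and the games agree. Then $\Pr(\mathcal H^c)\le10^{-3}$.

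*Step 4: the current direction cannot be estimated.* Consider a round $t$ in block $j$ of the auxiliary game. Condition on $v_1,\dots,v_{j-1}$ and on the history before this block. The vector $v_j$ still has density $p$. The only unknown part of a sample is $\langle\epsilon v_j+\sigma_0\xi,\rho(x)\rangle$.

The answers to a group are therefore functions of $U^\top(\epsilon v_j+\sigma_0\xi)$. In the online setting we take $U=I$. In the bandit setting we take $U$ with $\min\{4,d\}$ orthonormal columns whose span contains $\rho(x)$ for each query $x$ in the group. In both cases $U$ has $q\le4d/D$ columns.

At most $(n-1)m$ groups of this block are answered before $x_t$ is chosen. In Choice I, $(n-1)mq(\epsilon/\sigma_0)^2\le d$. In Choice II there are no such groups. Let $\hat v_t$ be the projection of $-L_Gx_t/(2\epsilon)$ onto the unit ball. Lemma 5.2 and $\|\hat v_t-v_j\|\le2$ give
$$\mathbf E\big[\mathbf 1_{\mathcal H}\|\hat v_t-v_j\|^2\big]\ge\frac1{2\pi^2}-\frac4{1000}\ge\frac1{25}.$$

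On $\mathcal H$, the original game has the same decision, and strong convexity gives
$$\|\nabla f_t(x_t)\|\ge\frac{L_G}4\Big\|x_t+\frac{2\epsilon v_j}{L_G}\Big\|\ge\frac\epsilon2\|\hat v_t-v_j\|\ge\frac\epsilon4\|\hat v_t-v_j\|^2 .$$
Thus $\mathbf E[\mathbf 1_{\mathcal G}\sum_t\|\nabla f_t(x_t)\|]\ge T\epsilon/100$ in the original game. Some fixed realization of the vectors in $\mathcal G$ attains this bound, and it is admissible by Step 2. ∎

**Remark 2.** Theorems 4.1 and 5.1 differ by a factor of order at most $\min\{d,\Lambda\}^{1/6}$. They match up to constants for fixed $d$, and also for $d\ge\Lambda(mT/B)^{2/7}$. With one sample per round, the minimax online regret is thus $\Theta(T^{2/3}B^{1/3})$ in fixed dimension and $\Theta(T^{5/7}B^{2/7})$ in high dimension.

Arjevani et al. [2] proved an offline $\epsilon^{-7/2}$ lower bound for single-point stochastic gradients, and showed that stochastic Hessians overcome it. In our setting the corresponding exponent $5/7$ persists with both stochastic Hessians and shared samples.

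## 6 Discussion

We have determined, up to logarithmic factors, the minimax second-order regret for every online sample size, and for bandit sample sizes $m\le d$ when $T\gtrsim dB/m$. Several questions remain open:

1. Can the factors $\Lambda^{1/6}$ and $\log^3(ed)$ be removed?
2. What is the bandit rate for $m>d$?
3. Can the rates of Theorems 4.1 and 4.2 be attained without knowing $W_T$, or against losses that adapt to the learner?
4. The top level of the tracker probes points at constant distance from the decision. What is the optimal rate if these probes are also charged?

## 7 A Summary of Regret Bounds

Here $B=1+W_T$. Constants and logarithmic factors are suppressed.

| Result | Feedback per round | Bound on $\mathfrak R_{ENC}(T)$ |
|---|---|---|
| [18, Theorem 4.1] | $T^{4/3}$ gradients and $T^{2/3}$ Hessians | $T^{2/3}B$ |
| [18, Theorem 4.2] | $dT^{4/3}+d^4T^{2/3}$ values | $T^{2/3}B$ |
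| Proposition 4.1 | as in either row above | $T^{1/3}B^{2/3}$ |
| Theorem 4.1 | $m$ derivative samples | $T^{1/3}B^{2/3}+\min\{d^{1/6}T^{2/3}(B/m)^{1/3},\,T^{5/7}(B/m)^{2/7}\}$ |
| Theorem 4.2 | $4m$ values, with $m\le d$ and $T\gtrsim dB/m$ | $\min\{d^{1/2}T^{2/3}(B/m)^{1/3},\,d^{2/7}T^{5/7}(B/m)^{2/7}\}$ |
| Theorem 5.1 | either setting, any algorithm | lower bounds matching Theorems 4.1 and 4.2 |
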